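# SAME CLUSTER, BETTER MEASUREMENTS: CARDINALITY-FREE AND MINIMAX COORDINATES FOR MOVING GAUSSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fixed output measurements can limit the coupling between the centers and amplitudes of a Gaussian cluster. For $n$ atoms within normalized radius $b$, the existing Hermite certificate is useful only when $b=O(n^{-1/2})$. We show that this restriction comes from the choice of probes. Pairing Hermite functions by reflection of their degrees gives a certificate independent of $n$ at every radius. We determine the optimal fixed-probe certificate exactly for $\sqrt n\,b\le1/2$, where Hermite probes are strictly suboptimal, and within $O(b^2)$ uniformly in $n$. For $n\ge2$, the same formula gives the optimal worst-case coupling among all smooth nonlinear appearance charts, again within $O(b^2)$. A sharp threshold follows. Any coupling level above $1/\sqrt2$ is attainable at a radius independent of $n$, while any level below it forces $b=O(n^{-1/2})$ in every chart.

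## 1 INTRODUCTION

When Gaussian atoms overlap, moving a center can have nearly the same effect as changing amplitudes. Appearance coordinates can reduce this coupling without changing the represented functions. This raises a design question: *how small can the coupling be made over a whole cluster, and must the cluster shrink as atoms are added?*

Theorem 1 of Anonymous (2027) uses the first $n$ Hermite measurements as coordinates. Its worst-angle certificate satisfies

$$\frac{\sqrt n\,b}{\sqrt{1+nb^2}}\le\Delta_n(b)\le\min\{1,\sqrt n\,b\},$$

and the best fixed probes achieve $\sqrt n\,b+O_n(b^3)$. At fixed radius, $\Delta_n(b)\to1$ as $n$ grows. That work leaves open both finite-radius optimality and the optimal coupling among nonlinear charts.

**Contributions.** We construct probes whose certificate stays bounded away from one for all $n$. We replace the first-order minimax law by an exact formula on an explicit range and a uniform estimate beyond it. We also prove a matching lower bound on the actual coupling of every smooth appearance chart.

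## 2 EXACT COORDINATES AND ANGLE CERTIFICATES

**Model.** Atoms are one-dimensional unit-norm Gaussians of common width $\sigma$. They are centered at $m_0+\sqrt2\sigma z_i$ with $|z_i|\le b$ and have appearances $c_i\in\mathbb R^p\setminus\{0\}$. Throughout, $s=\sqrt n\,b$, and $C$ denotes an absolute constant that may change between occurrences.

We identify the output space with the real Fock space $\mathcal F$ (Bargmann, 1961). The orthonormal Hermite functions become $h_k=x^k/\sqrt{k!}$. The atom at $t$ becomes $e^{-t^2/2}e_t$, where $e_t(x)=e^{tx}$ and $\langle f,e_t\rangle=f(t)$. Translation is a unitary group $D(t)$ with generator $h_k\mapsto\sqrt{k+1}\,h_{k+1}-\sqrt k\,h_{k-1}$.

Write $H_n=\operatorname{span}(h_0,\dots,h_{n-1})$ and $S(z)=\operatorname{span}(e_{z_1},\dots,e_{z_n})$. Divided differences of $t\mapsto e_t$ extend $S(z)$ smoothly to repeated nodes. Its orthogonal complement consists of the functions vanishing at $z$ with multiplicity, and $S(t\mathbf 1)=D(t)H_n$. Put $S_\pm=S(\pm b\mathbf 1)$. The largest principal angle $\vartheta(U,V)=\arcsin\|P_U-P_V\|$ is a metric on closed subspaces (Brown, 1993).

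**Charts.** An *appearance chart* is a smooth map $q=Q(z,c)$ on $\Omega\times\mathbb R^{np}$, where $\Omega=\{-b<z_1<\dots<z_n<b\}$, such that each $Q(z,\cdot)$ is a diffeomorphism. Its *coupling* $\rho_Q(z,c)$ is the largest canonical correlation between geometry tangents at fixed $q$ and the appearance space $S(z)\otimes\mathbb R^p$.

An $n$-dimensional probe space $H$, identified with an orthonormal frame, gives coordinates $q=H^*\Phi c$ and decoder $A=\Phi(H^*\Phi)^{-1}$. Here the columns of $\Phi$ are the atoms. Geometry tangents are then orthogonal to $H$. Consequently, $\vartheta(S(z),H)\le\beta<\pi/2$ implies

$$\rho\le\sin\beta,\qquad I\preceq A^*A\preceq\sec^2\!\beta\;I.\tag{1}$$

We study two minimax values and a half-angle:

$$\mathfrak R_n(b)=\inf_{\dim H=n}\max_{z\in[-b,b]^n}\sin\vartheta(S(z),H),\qquad \mathfrak V_{n,p}(b)=\inf_Q\sup_{z,c}\rho_Q(z,c),$$

$$\alpha=\alpha_n(b)=\tfrac12\vartheta(S_-,S_+).$$

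**Known estimates.** We use two facts from Anonymous (2027, Appendix N).

*(F1)* For $r$ nodes in $[-b,b]$, $S(z)$ is the graph of a map $T^{(r)}(z):H_r\to H_r^\perp$. Its entry $(k,j)$ is a homogeneous polynomial in $z$ of degree $\ell=k-j$, and

$$|T^{(r)}_{kj}(z)|\le\sqrt{\frac{k!}{j!}}\,\frac{b^\ell}{\ell!}\binom{\ell-1}{k-r},\qquad\text{with equality at }z=b\mathbf 1.$$

*(F2)* The certificate $\Delta_n(b)=\max_z\sin\vartheta(S(z),H_n)$ is attained at $S_\pm$, is less than one, and is at most $s$. The compression of $D(b)$ to $H_n$ is $e^{-b^2/2}e^{bL}e^{-bL^*}$, where $L$ is the truncated raising matrix and $\|L\|\le\sqrt n$.

Column $j=n-1$ in (F1) and the factorization in (F2) give

$$\sum_{\ell\ge0}\frac{s^{2\ell}}{\ell!^2}\le\frac1{1-\Delta_n(b)^2}\le e^{b^2+4s}.\tag{2}$$

Also $\alpha=\frac12\arcsin\Delta_n(2b)<\pi/4$, so $\cos2\alpha$ is the least singular value of an explicit $n\times n$ matrix. The triangle inequality gives the known bound $\mathfrak R_n(b)\ge\sin\alpha$.

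## 3 COORDINATE CONSTRUCTIONS AND THEIR LIMITS

### 3.1 Reflected measurements remove the cardinality factor

A translated cluster space gains directions above degree $n-1$ and loses directions below it. We let each probe measure one degree on each side. The *reflected probe space* is spanned by the orthogonal vectors

$$h_{n-1},\qquad h_{n-1-j}+\frac{(-1)^j}{n^j}\sqrt{\frac{(n-1+j)!}{(n-1-j)!}}\;h_{n-1+j},\quad1\le j<n.\tag{3}$$

A second construction is the *midpoint space*, spanned by the sums of corresponding principal vectors of $S_-$ and $S_+$.

**Theorem 1 (cardinality-free and minimax cluster certificates).** Let $n,p\ge1$ and $b>0$.

**(a) Every radius.** Put $K(b)=\sqrt2\,e^{3b^2}(5e^{8b^2}-4)$. Use the probes (3) if $n\ge\max\{1/(4b^2),2b^2\}$, and $H_n$ otherwise. Every configuration then satisfies $\sec\vartheta(S(z),H)\le K(b)$. Hence

$$I\preceq A^*A\preceq K(b)^2I,\qquad\sup_n\mathfrak R_n(b)\le\sqrt{1-K(b)^{-2}}<1.$$

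**(b) All fixed probes.** Uniformly in $n$,

$$\sin\alpha_n(b)\le\mathfrak R_n(b)\le\sin\alpha_n(b)+Cb^2.$$

If $\sqrt n\,b\le1/2$, the midpoint space is optimal and

$$\mathfrak R_n(b)=\sin\!\big(\tfrac12\arcsin\Delta_n(2b)\big)<\Delta_n(b).$$

**(c) All nonlinear charts.** If $n\ge2$, then

$$\sin\alpha_n(b)-3\eta_n(b)\le\mathfrak V_{n,p}(b)\le\mathfrak R_n(b),\qquad\eta_n(b)=e^{2s}\frac{(\sqrt8\,s)^n}{n!}.$$

In particular, $|\mathfrak V_{n,p}(b)-\sin\alpha_n(b)|\le Cb^2$ uniformly in $n\ge2$ and $p$.

No assumption on separation or amplitude ratios is needed. At $b=0.1$, part (a) gives $A^*A\preceq4.27I$ for every $n$. By (2), the worst Hermite Gram norm at the same radius exceeds $10^7$ for $n=10^4$ and grows exponentially in $\sqrt n$. Part (c) needs $n\ge2$, since a single unit-norm atom has zero coupling.

### 3.2 From angle bounds to a coupling threshold

**Corollary 2 (sharp threshold).** Fix $\rho_*\in(0,1)$.

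- If $\rho_*>1/\sqrt2$, there is $b_*>0$ such that $\mathfrak R_n(b_*)<\rho_*$ for every $n$.
- If $\rho_*<1/\sqrt2$, there are $s_*,n_*$ such that $\mathfrak V_{n,p}(b)>\rho_*$ for every $p$ whenever $n\ge n_*$ and $\sqrt n\,b\ge s_*$.

At an exact fit, the best scaling within the geometry and appearance blocks gives condition number $(1+\rho)/(1-\rho)$ (Elsner, 1984). Part (a) bounds this by $4K(b)^2$ for any number of atoms. The threshold in Corollary 2 corresponds to condition number $3+2\sqrt2$.

**Why nonlinear charts gain so little.** Moving an atom of zero appearance changes nothing in the output. A chart with coupling bounded away from one therefore cannot compensate for that motion. This forces its linearization to have the measurement form $q=\sum_iW(z_i)c_i$. Appendix D proves this rigidity and derives the lower bound from it.

## 4 SCOPE

The same rigidity shows that the restriction to one dimension is necessary for grayscale and RGB appearances.

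**Proposition 3 (higher-dimensional obstruction).** Let $n\ge2$ common-width isotropic Gaussians range over all distinct centers in an open ball of $\mathbb R^d$, $d\ge2$. If $p$ is odd, every smooth appearance chart on this domain has $\sup\rho=1$.

**Scope of the guarantees.** For $s>1/2$ we determine the minimax only within $Cb^2$, and we do not claim that the growth of $K(b)$ is optimal. The exact formula cannot hold at all radii: $\sin\alpha<1/\sqrt2$, whereas $\mathfrak R_1(b)\to1$ because a long interval contains many nearly orthogonal atoms. The chart lower bounds range over all nonzero appearances, including arbitrarily weak atoms. Centers remain poorly identifiable near collisions, and we make no claim about finite-step optimizer performance.

## 5 RELATED WORK

The closest result is Theorem 1 of Anonymous (2027). The model, Eq. (1), facts (F1)–(F2) and the half-angle lower bound for fixed probes come from that paper. So does the idea of linearizing a chart at zero appearance, which it applies to a different model. Measurement coordinates appear in generalized interpolation (Maday & Mula, 2013), and expansion-based Gaussian bases in stable RBF methods (Fornberg et al., 2011; Kormann et al., 2019).

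Choosing probes is a quantitative common-complement problem (Lauzon & Treil, 2004; Noethen, 2019). The flip-invariant multiplier in Appendix A adapts the factorization idea used for Toeplitz-plus-Hankel operators (Basor & Ehrhardt, 2002). Exact decoupling is the parameter-orthogonality problem of Cox & Reid (1987). Proposition 3 ends with the exchange argument of Mairhuber (1956).

## 6 CONCLUSION

Reflected measurements control Gaussian clusters of any cardinality at fixed radius. Half the angle between the two endpoint spaces gives the optimal fixed-probe certificate for small clusters. Up to $O(b^2)$, it also gives the best coupling available to any appearance chart with at least two atoms.

## APPENDIX

**Proof guide.**

| Claim | Method | Appendix |
|---|---|---|
| Theorem 1(a) | Flip-invariant interpolation | A |
| Theorem 1(b), exact value | Location of the worst configuration | B |
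| Theorem 1(b), uniform bound | A monotone Hardy-space path | C |
| Theorem 1(c), Corollary 2, Proposition 3 | Chart rigidity | D |

## A REFLECTED MEASUREMENTS

If $s<1/2$, (F2) gives $(1-\Delta_n^2)^{-1}\le4/3$. If $n<2b^2$, Eq. (2) gives $(1-\Delta_n^2)^{-1}\le e^{7b^2}$. Both are at most $K(b)^2$. We therefore assume $s\ge1/2$ and $n\ge2b^2$.

### A.1 Transfer to the circle

View real $\ell^2(\mathbb Z)$ as Laurent series on $|\zeta|=1$. Identify $\mathcal F$ isometrically with the Hardy space $\mathcal H$ of nonnegative powers by $h_k\leftrightarrow\zeta^k$. Define

$$a_i=\frac{z_i}{\sqrt n},\qquad B(\zeta)=\prod_i\frac{\zeta-a_i}{1-a_i\zeta},\qquad\Lambda_k=\sqrt{\frac{k!\,n^{n-k}}{n!}}.$$

Then $a_i^2\le1/2$, $\sum|a_i|\le s$ and $\sum a_i^2\le b^2$. For a polynomial $f=\sum f_k\zeta^k$, the vector $\Lambda f=\sum\Lambda_kf_kh_k$ is the Fock function $\sqrt{n^n/n!}\,f(x/\sqrt n)$. Thus

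$$\Lambda f\perp S(z)\iff f\in B\mathcal H.\tag{4}$$

The weights satisfy

$$1\le\Lambda_k\le e^{(k-n)^2/(2n)},\qquad\Lambda_{n-1+j}\le\Lambda_{n-1-j}\quad(0\le j<n).\tag{5}$$

Indeed, $\Lambda_{n+j}^2=\prod_{i=1}^j(1+i/n)\le e^{j^2/n}$. For $0\le j\le n$,

$$\log\Lambda_{n-j}^2=-\sum_{i=0}^{j-1}\log(1-i/n)\le-\int_0^j\log(1-u/n)\,du=n\sum_{l\ge2}\frac{(j/n)^l}{l(l-1)}\le\frac{j^2}n.$$

Finally, $\Lambda_{n-1+j}^2/\Lambda_{n-1-j}^2=\prod_{i=-j}^{j-1}(1+i/n)\le1$ by the arithmetic–geometric mean inequality.

**Lemma A.1 (low-degree tail).** With $\epsilon=\frac54(e^{8b^2}-1)$, every $w\in B\mathcal H$ satisfies

$$\sum_{k<n}(\Lambda_k-1)^2w_k^2\le\epsilon^2\|w\|^2.$$

*Proof.* Take $w=Bg$ with $\|w\|=\|g\|=1$. On $|\zeta|=r<1$,

$$|B|\le\prod_i\frac{r+|a_i|}{1+r|a_i|}\le r^ne^{s(1/r-r)}.$$

Parseval's identity at $r=e^{-2}$ gives $\sum_ke^{4(n-k)}w_k^2\le e^{4s\sinh2}\le e^{14.6s}$.

The increasing function $\chi(u)=(e^{u^2/(2n)}-1)^2$ satisfies $(\log\chi)'\le2u/n+4/u\le4$ for $2\le u\le n$. Since $4s\ge2$, it follows that $\chi(u)\le\chi(4s)(1+e^{4u-16s})$ on $[0,n]$. By (5), the sum in the lemma is at most $\chi(4s)(1+e^{-1.4s})\le\epsilon^2$. □

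### A.2 An explicit interpolation operator

Define the flip $F$ on $\ell^2(\mathbb Z)$ by $F\zeta^{n-1+j}=(-1)^j\zeta^{n-1-j}$. The space $H$ in (3) is the image under $\Lambda$ of the $F$-fixed elements of $\mathcal H$.

Let $E$ be the projection onto the $F$-fixed sequences along $\zeta^n\mathcal H$. It keeps the coefficients of index at most $n-1$ and reflects them. Hence $\|E\|=\|I-E\|=\sqrt2$. Put

$$m(\zeta)=\prod_i(1-a_i/\zeta)(1+a_i\zeta).$$

Since $m(-1/\zeta)=m(\zeta)$, multiplication by $m$ commutes with $F$. Also $m\zeta^n\mathcal H=B\mathcal H$. At $\zeta=e^{\mathrm i\varphi}$, the $i$th factor equals $1-a_i^2+2\mathrm ia_i\sin\varphi$, so

$$\frac{\max|m|}{\min|m|}\le\prod_i\frac{1+a_i^2}{1-a_i^2}\le e^{3b^2}.$$

For a polynomial $f$, set $y=mE(f/m)$ and $w=f-y=m(I-E)(f/m)$. Then $w\in B\mathcal H$, so $y$ lies in $\mathcal H$. Since $y$ is $F$-fixed, it is a polynomial and $\Lambda y\in H$. By (4), $P_{S(z)}\Lambda y=P_{S(z)}\Lambda f$. Moreover,

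$$\|y\|,\|w\|\le\kappa\|f\|\le\kappa\|\Lambda f\|,\qquad\kappa=\sqrt2\,e^{3b^2}.$$

Use (5), the identity $y_k^2=f_k^2-w_k(f_k+y_k)$, the inequality $\Lambda_k^2-1\le2\Lambda_k(\Lambda_k-1)$, and Lemma A.1:

$$\begin{aligned}\|\Lambda y\|^2&\le\|y\|^2+2\sum_{k<n}(\Lambda_k^2-1)y_k^2\\&\le\kappa^2\|\Lambda f\|^2+4\epsilon\|w\|\big(\|\Lambda f\|+\|\Lambda y\|\big)\\&\le\kappa^2\|\Lambda f\|^2+4\epsilon\kappa\|\Lambda f\|\big(\kappa\|\Lambda f\|+\|\Lambda y\|\big).\end{aligned}$$

Factoring the difference of squares gives

$$\|\Lambda y\|\le\kappa(1+4\epsilon)\|\Lambda f\|=K(b)\|\Lambda f\|.$$

Polynomials are dense, so $P_{S(z)}:H\to S(z)$ is onto and therefore bijective. The map $\Lambda f\mapsto\Lambda y$ is $(P_{S(z)}|_H)^{-1}P_{S(z)}$, whose norm is $\sec\vartheta(S(z),H)$. This proves Theorem 1(a). □

## B THE EXACT FINITE-RADIUS MINIMAX

Put $u=2s\le1$ and let $M$ be the midpoint space. Principal vectors give

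$$S_\pm=\{f\pm\Gamma f:f\in M\},\qquad\Gamma:M\to M^\perp,\quad\|\Gamma\|=\tan\alpha.$$

It suffices to show that $\vartheta(S(z),M)$ is maximized at $z=\pm b\mathbf 1$.

For $n=1$, $M$ is spanned by $\cosh(bx)$. Its inner product with the atom at $t$ is $e^{-t^2/2}\cosh(bt)$, which decreases in $|t|$ when $b\le1$. We now assume $n\ge2$.

### B.1 Second-order estimates

For $j\le n-1$ and $\ell=k-j$, we have $k!/j!\le n(n+1)\cdots(n+\ell-1)\le n^\ell(\ell+1)!/2^\ell$. Consider the entries of any $T^{(r)}$ in columns $j\le n-1$. By (F1), each entry with $\ell=2$ has square at most $3u^4/128$. For each $\ell\ge3$, the squares sum to at most $u^4d_\ell$, where

$$d_\ell=\frac{\ell+1}{8^\ell\,\ell!}\binom{2\ell-2}{\ell-1}.$$

Here $d_3=1/128$, $d_4<0.00102$, and $d_{\ell+1}/d_\ell\le(\ell+2)/(2(\ell+1)^2)\le0.12$ for $\ell\ge4$. Thus $\sum_{\ell\ge4}d_\ell<0.0012$.

Each of the next two matrices has no entry with $\ell=1$ and one with $\ell=2$. Their Hilbert–Schmidt norms give

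$$\|T^{(n+1)}|_{H_n}\|\le0.181u^2,\qquad\|P_{H_n^\perp}T^{(n-1)}\|\le0.181u^2.\tag{6}$$

Write $T^{(n)}(\pm b\mathbf 1)=T_e\pm T_o$, separating even and odd $\ell$. The matrix $T_e$ is a direct sum of two parity blocks, each with one entry at $\ell=2$. Therefore $\|T_e\|\le(3/128+0.0012)^{1/2}u^2\le0.157u^2$. By (F2) and the triangle inequality, $\|T_o\|$ and $\tan\alpha$ are at most $1/\sqrt3$.

Let $P=P_{H_n}$ and $\mu=\vartheta(M,H_n)$. Averaging the graph equations for $f\pm\Gamma f$ gives

$$(I-P)f=T_ePf+T_oP\Gamma f,\qquad f\in M.$$

Choose a unit $f$ at angle $\mu$ from $H_n$. Since $\Gamma f\perp M$, we have $\|P\Gamma f\|\le\sin\mu\tan\alpha$. Hence $\sin\mu\le0.157u^2\cos\mu+\frac13\sin\mu$, and $\mu\le0.236u^2$.

Equation (2) at radius $2b$ gives $\tan2\alpha\ge\sqrt{u^2+u^4/4}\ge\frac{\sqrt5}2u^2$. By concavity, $\alpha\ge\frac12u^2\arctan\frac{\sqrt5}2>0.42u^2$. Consequently,

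$$\mu+0.181u^2<\alpha.\tag{7}$$

### B.2 The worst configuration is an endpoint

Let $z$ maximize $\gamma=\vartheta(S(z),M)$ on the closed cube. Then $\alpha\le\gamma\le\pi/6+\mu<\pi/2$. Take a largest-angle principal pair $h\in M$, $\phi\in S(z)$, and write

$$h=\cos\gamma\,\phi+\sin\gamma\,\psi,\qquad\psi\perp S(z).$$

The unit vector $\phi$ is at angle $\gamma$ from $M$, and $\psi$ is at angle $\gamma$ from $M^\perp$.

Factor $\psi=g\prod_i(x-z_i)$ with $g$ entire. For a polynomial $R$ of degree below $n$, let $\phi_{z,R}$ represent the divided-difference functional $f\mapsto(Rf)[z_1,\dots,z_n]$. These vectors parametrize $S(z)$, so we may choose $R$ with $\phi=\phi_{z,R}$.

The function $d(z')=\operatorname{dist}(h,S(z'))^2$ is maximized on the cube at $z$. On all of $\mathbb R^n$ it is at most $\|h-\cos\gamma\,\phi_{z',R}\|^2$, with equality at $z$. Both functions are smooth, so their gradients agree there:

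$$\partial_id(z)=-\sin2\gamma\,(R\psi)[z_1,\dots,z_n,z_i]=-\sin2\gamma\,R(z_i)g(z_i).\tag{8}$$

*The function $g$ has no zero in $[-b,b]$.* If $g(t)=0$, then $\psi$ is orthogonal to the $(n+1)$-node space $S(z,t)$. Thus $\langle\psi,f\rangle=-\langle\psi,T^{(n+1)}f\rangle$ for $f\in H_n$. By (6), $\|P\psi\|\le0.181u^2\|(I-P)\psi\|$. By (7), the angle of $\psi$ from $M^\perp$ is then less than $\alpha$, a contradiction.

*The values $R(z_i)$ are nonzero and have one sign.* Otherwise $\lambda R(z_i)+(1-\lambda)R(z_j)=0$ for some $i,j$ and $\lambda\in[0,1]$. Then

$$\phi=\lambda\phi^{(i)}+(1-\lambda)\phi^{(j)},\qquad\phi^{(i)}=\phi_{z,R-R(z_i)}.$$

Because $x-z_i$ divides $R-R(z_i)$, the vector $\phi^{(i)}$ lies in the space with node $z_i$ deleted. An $n$-node divided difference annihilates degrees at most $n-2$, so $\phi$, $\phi^{(i)}$ and $\phi^{(j)}$ have the same projection on $H_{n-1}$. By (6), $\|(I-P)\phi\|\le0.181u^2\|P\phi\|$. By (7), the angle of $\phi$ from $M$ is less than $\alpha$, again a contradiction.

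All derivatives in (8) therefore have the same strict sign. This forces $z=\pm b\mathbf 1$, so $\gamma=\alpha$ and $\mathfrak R_n(b)=\sin\alpha$.

**Strict improvement.** For any $n\ge1$, take a unit vector of $S_-$ at angle $2\alpha$ from $S_+$. Project it to $H_n$, then project the result to $S_+$. The three vectors are nonzero polynomials times $e_{-b}$, $1$ and $e_b$, so they are linearly independent. Their spherical triangle inequality is strict, giving $2\alpha<2\arcsin\Delta_n(b)$. □

## C THE MINIMAX LAW UNIFORMLY IN CARDINALITY

Appendix B covers $s\le1/2$. For $b$ above any fixed positive constant, the upper bound in Theorem 1(b) is trivial after enlarging $C$. Assume therefore that $s\ge1/2$ and that $b$ is sufficiently small. In the notation of Appendix A, define subspaces of $\ell^2(\mathbb Z)$ by

$$N_z=\mathcal H\ominus S(z),\qquad\mathcal L_t=e^{t(\zeta-1/\zeta)}\zeta^n\mathcal H.$$

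### C.1 Reduction to one parameter

**Lemma C.1 (comparison).** If $t=\sum_ia_i$, then $\vartheta(N_z,\mathcal L_t)\le Cb^2$.

*Proof.* On the unit circle,

$$B=\zeta^n\exp\Big(\sum_{j\ge1}\frac{\sum_ia_i^j}{j}(\zeta^j-\zeta^{-j})\Big).$$

The terms with $j\ge2$ total at most $Cb^2$ in modulus. Hence $\vartheta(B\mathcal H,\mathcal L_t)\le Cb^2$.

Let $v\in\mathcal H\ominus B\mathcal H$ be a unit vector. It is rational, with finite poles only at the points $1/a_i$. The function $v/B$ has norm one and only negative powers. On $|\zeta|=e$,

$$|B|\le e^n\prod_i\frac{1+|a_i|/e}{1-e|a_i|}\le e^{n+Cs}.$$

Parseval gives $\sum_ke^{2(k-n)}v_k^2\le e^{C_1s}$ for an absolute $C_1$. For $j>C_1s$ we have $j^4\le24e^{2j-C_1s}$, so

$$\sum_{k\ge n}(k-n)^4v_k^2\le(C_1s)^4+24\le Cs^4.$$

By (5), $\sum_{k\ge n}(1-\Lambda_k^{-1})^2v_k^2\le Cb^4$. For a polynomial $w\in B\mathcal H$, the relation $w\perp v$ and Lemma A.1 now give

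$$|\langle\Lambda w,v\rangle|=\Big|\sum_{k<n}(\Lambda_k-1)w_kv_k+\sum_{k\ge n}\Lambda_kw_k(1-\Lambda_k^{-1})v_k\Big|\le Cb^2\|\Lambda w\|.$$

By (4), the vectors $\Lambda w$ are exactly the polynomials in $N_z$. They are dense there because $N_z$ has finite codimension. Both $N_z$ and $B\mathcal H$ have codimension $n$ in $\mathcal H$, so this one-sided estimate yields $\vartheta(N_z,B\mathcal H)\le Cb^2$. □

### C.2 The limiting path has an exact center

**Lemma C.2 (half-angle center).** There is a closed subspace $M\subset\ell^2(\mathbb Z)$ such that $\vartheta(\mathcal L_t,M)\le\frac12\vartheta(\mathcal L_{-s},\mathcal L_s)$ for all $|t|\le s$.

*Proof.* After a unitary multiplication, the path becomes $e^{t(\zeta-1/\zeta)}\mathcal H=e^{-t/\zeta}\mathcal H$, $0\le t\le2s$. The map $Jf=\zeta^{-1}f(-1/\zeta)$ is an isometry of $\mathcal H$ onto $\mathcal H^\perp$.

For $f_0\in\mathcal H$, write $e^{-t/\zeta}f_0=f_t-Jg_t$ with $f_t,g_t\in\mathcal H$. Let $V$ be the backward shift on $\mathcal H$. Differentiation gives

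$$\dot f_t=-Vf_t,\qquad\dot g_t=\zeta g_t+f_t(0),\qquad g_0=0.$$

Thus $f_t=e^{-tV}f_0$ ranges over all of $\mathcal H$, and $f_{t-r}(0)=\langle f_t,e^{r\zeta}\rangle$. Variation of constants yields

$$g_t=G_tf_t,\qquad G_tf=\int_0^t\langle f,e^{r\zeta}\rangle\,e^{r\zeta}\,dr.$$

In particular, $0\preceq G_t\preceq G_{2s}$. The endpoint angle is $2\theta=\arctan\|G_{2s}\|$, so $\Theta_t=\arctan G_t$ has spectrum in $[0,2\theta]$.

The space at time $t$ is the range of the isometry $\cos\Theta_t-J\sin\Theta_t$. Let $M$ be the range of $\cos\theta\,I-\sin\theta\,J$ on $\mathcal H$. The cross Gram operator of these two isometries is $\cos(\Theta_t-\theta I)\succeq\cos\theta\,I$. Their ranges are therefore at angle at most $\theta$. □

**Recovering $n$ probes.** Lemma C.1 at $z=\pm b\mathbf 1$ gives $\vartheta(\mathcal L_{-s},\mathcal L_s)\le2\alpha+Cb^2$. The two lemmas then give, for all $z$,

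$$\vartheta(N_z,M)\le\gamma:=\alpha+Cb^2<\pi/2.$$

Hence $\ell^2(\mathbb Z)$ is the direct sum of $N_z$ and $M^\perp$. The fixed space $H=\mathcal H\cap M^\perp$ complements $N_z$ in $\mathcal H$, so it has dimension $n$. Each $h\in H$ satisfies $\|P_{N_z}h\|\le\sin\gamma\,\|h\|$. Thus $\mathfrak R_n(b)\le\sin\gamma$, which completes Theorem 1(b). □

## D LIMITS OF NONLINEAR APPEARANCE CHARTS

Equation (1) gives $\mathfrak V_{n,p}\le\mathfrak R_n$. For the lower bound we use the atoms $e_{z_i}$, since rescaling the $c_i$ preserves the class of charts. Subspaces and projections act channelwise. Fix a chart with $\sup\rho_Q=\sin\beta<1$, and put $\tau=\tan\beta$.

### D.1 Bounded coupling forces measurement structure

**Lemma D.1 (rigidity).** There are smooth functions $y_0,\dots,y_{2n-1}:(-b,b)\to\mathbb R^p$, depending linearly on a parameter $\xi\in\mathbb R^{np}$, such that

$$y_k'=\sqrt{k+1}\,y_{k+1}-\sqrt k\,y_{k-1}\quad(k\le2n-2),\qquad\sum_{k=n}^{2n-1}|y_k|^2\le\tau^2\sum_{k<n}|y_k|^2.\tag{9}$$

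At each $t$, the map $\xi\mapsto(y_0(t),\dots,y_{n-1}(t))$ is bijective.

*Proof.* **Linearization.** Write $e_t'=\partial_te_t$ and $S=S(z)$. A geometry tangent has the form

$$X=\sum_i\big(v_ie_{z_i}'\otimes c_i+e_{z_i}\otimes\dot c_i\big),\qquad\partial_zQ\,v+\partial_cQ\,\dot c=0.$$

It satisfies

$$\|P_SX\|\le\tau\|(I-P_S)X\|.\tag{10}$$

By continuity, this also holds when some appearances vanish. If $c_i=0$ and only $z_i$ moves, then $X\in S$. Equation (10) forces $X=0$ and hence $\dot c=0$. Therefore $\partial_{z_i}Q=0$ wherever $c_i=0$.

Put $W_j=\partial_{c_j}Q(z,0)$. Differentiating the last identity in $c_j$ gives $\partial_{z_i}W_j=0$ for $i\ne j$. Slices of $\Omega$ are connected, so $W_j=W_j(z_j)$ is a smooth function on $(-b,b)$. The matrix $[W_1(z_1),\dots,W_n(z_n)]$ is invertible on $\Omega$.

Take $c=\varepsilon d$ and $v=\mathbf 1$, divide $X$ by $\varepsilon$, and let $\varepsilon\to0$. Since $\partial_zQ(z,0)=0$, Eq. (10) holds on

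$$Z=\Big\{\sum_i(e_{z_i}'\otimes d_i+e_{z_i}\otimes\dot c_i):\ \sum_i(W_i'd_i+W_i\dot c_i)=0\Big\}.$$

Let $S^{(2)}=S(z,z)$ be the space with every node doubled. Then $Z$ is the graph of a map from $S^{(2)}\ominus S$ to $S$ of norm at most $\tau$.

**Dual form.** For $\xi\ne0$, set $w_i=W_i^\top\xi$. Let $g_z\in S^{(2)}$ match the value and first derivative of $w_i$ at $z_i$ for every $i$. Then $g_z\perp Z$, so

$$\|(I-P_S)g_z\|\le\tau\|P_Sg_z\|.\tag{11}$$

**Collisions.** Put $\mathcal E(z)=\|P_{S(z)}g_z\|^2>0$. This is the quadratic form of the inverse Gram matrix of the $e_{z_i}$, evaluated on the data $w_i(z_i)$. Those data agree to first order with the values of the fixed function $g_z$. Consequently,

$$|\partial_i\mathcal E|=|\langle g_z,(\partial_iP_S)g_z\rangle|\le(1+\tau^2)\|\partial_iP_S\|\,\mathcal E.\tag{12}$$

The projection $P_S$ is smooth on the closed cube and $\Omega$ is convex. Thus $\log\mathcal E$ is bounded on $\Omega$. Since

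$$|w_i(z_i)-w_j(z_j)|\le\mathcal E(z)^{1/2}\|e_{z_i}-e_{z_j}\|,$$

letting $z\to t\mathbf 1$ shows that all $w_i$ equal one smooth function $w$.

Divided differences of $w$ converge as nodes coalesce. Hence $g_z$ tends to the element

$$\sum_{k<2n}D(t)h_k\otimes y_k(t)$$

whose first $2n$ Taylor coefficients at $t$ match those of $w$. Equation (11) gives the inequality in (9). The positive lower bound on $\mathcal E$ gives injectivity in $\xi$, and hence bijectivity.

Finally, $\langle f,D(t)h_k\rangle$ is a linear combination of $f(t),\dots,f^{(k)}(t)$ with smooth coefficients, and $y_k(t)$ is the same expression applied to $w$. The generator of $D$ gives the recurrence in (9) for polynomials $f$. It involves only finitely many derivatives at one point, so it also holds for $w$. □

### D.2 The half-angle lower bound

We may assume $\beta<\alpha$, so $\tau<\tan\alpha<1$. The claimed bound is continuous in $b$. After decreasing $b$ by an arbitrarily small amount, we may therefore use Lemma D.1 on the closed interval.

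Write $P_\pm=P_{S_\pm}$. Choose unit vectors $\phi\in S_-$, $\phi_+\in S_+$ and $\psi\perp S_+$ with

$$\phi=\cos2\alpha\,\phi_++\sin2\alpha\,\psi.\tag{13}$$

Set $m=2n-1$ and $f(t)=\sum_{k<m}D(t)h_k\otimes y_k(t)$. Choose $\xi$ so that $P_-f(-b)=\phi$. We show that $f$ barely changes when projected on either endpoint space.

For $Y^2=\sum_{k<n}|y_k|^2$, Eq. (9) gives $(Y^2)'=2\sqrt n\langle y_{n-1},y_n\rangle\le2\sqrt n\,Y^2$. Since $Y(-b)=1$, we have $Y\le e^{2s}$. The recurrence cancels all but two terms of $f'$:

$$f'(t)=\sqrt m\,D(t)\big(h_{m-1}\otimes y_m+h_m\otimes y_{m-1}\big).$$

Because $n\ge2$, both indices are at least $n$. Thus $\|f'\|\le\sqrt m\,\tau e^{2s}$.

For a unit $h\in H_n$, let $\nu_k(u)=\|P_{H_k^\perp}D(u)h\|$. The generator gives $|(\nu_k^2)'|\le2\sqrt k\,\nu_k\nu_{k-1}$. Also $\nu_{n-1}\le1$, and $\nu_k(0)=0$ for $k\ge n$. Induction yields

$$\nu_{2n-2}(u)\le\frac{(\sqrt{2n}\,|u|)^{n-1}}{(n-1)!}.$$

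Since $f'(t)\in D(t)H_{2n-2}^\perp$, integration shows that $r=f(b)-f(-b)$ satisfies

$$\|P_\pm r\|\le\tau e^{2s}\frac{(2b\sqrt{2n})^n}{n!}=\tau\eta_n(b).\tag{14}$$

Define $\Xi(g)=\cos\beta\,\langle g,\psi\rangle-\sin\beta\,\|P_+g\|$. Equation (9) gives $\Xi(f(b))\le0$.

The vector $g=f(-b)$ has norm at least one and lies within angle $\beta$ of $\phi$. Hence $\langle g,\psi\rangle\ge\|g\|\sin(2\alpha-\beta)$ and $\|P_+g\|\le\|g\|\cos(2\alpha-\beta)$. It follows that $\Xi(g)\ge\sin(2\alpha-2\beta)$. By (13) and (14),

$$\sin(2\alpha-2\beta)\le|\langle r,\psi\rangle|+\|P_+r\|\le\tau\eta_n(b)\Big(\frac2{\sin2\alpha}+1\Big)\le3\eta_n(b).$$

The last step uses $2\tan\alpha/\sin2\alpha=\sec^2\alpha\le2$. Since $0<2\alpha-2\beta<\pi/2$, we obtain $\alpha-\beta\le3\eta_n(b)$. Therefore $\sin\beta\ge\sin\alpha-3\eta_n(b)$.

The bound $n!\ge(n/e)^n$ shows that $\sup_n\eta_n(1)<\infty$. For $b\le1$ and $n\ge2$, we have $\eta_n(b)\le b^2\eta_n(1)\le Cb^2$. For $b>1$, the final assertion of Theorem 1(c) is trivial. This completes the proof of Theorem 1. □

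### D.3 Threshold and higher-dimensional obstruction

*Proof of Corollary 2.* The first assertion follows from $\mathfrak R_n(b)\le1/\sqrt2+Cb^2$. For the second, choose $s_*$ with $\sin(\frac12\arctan2s_*)>\rho_*$. At $b_n=s_*/\sqrt n$, Eq. (2) gives $\alpha_n(b_n)\ge\frac12\arctan2s_*$, while $\eta_n(b_n)\to0$. Theorem 1(c) gives the claim at $b_n$ for large $n$. Restriction of charts shows that $\mathfrak V_{n,p}$ is nondecreasing in $b$. □

*Proof of Proposition 3.* Use $e_t(x)=e^{t\cdot x}$ and suppose $\sup\rho<1$. For $d\ge2$, the space of distinct ordered centers is connected, as are its slices with one center fixed. The linearization step of Lemma D.1 therefore gives blocks $W_j(z_j)$ forming an invertible matrix at every configuration.

Fix $z_1$ and move $z_2$ to it along a segment that avoids the other, fixed centers. Taking all primes in the direction of this segment, the proofs of (11) and (12) apply unchanged. The divided difference of $e_{z_2}$ and $e_{z_1}$ makes $P_S$ smooth up to the collision. Thus $\mathcal E$ stays bounded for each $\xi$, and $W_1(z_1)=W_2(z_1)$. Since $z_1$ was arbitrary, $W_1=W_2$.

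Exchanging the first two centers now multiplies $\det[W_1(z_1),\dots,W_n(z_n)]$ by $(-1)^p=-1$. By connectedness, the determinant vanishes at some configuration, a contradiction. □
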